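# Approximate Planning in Large POMDPs via Search and Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *computation* needed to compete with the best strategy of a class $\Pi$ in an arbitrary two-action POMDP, given a simulator. The output strategy need not belong to $\Pi$. For every class of deterministic strategies, we prove that this takes polynomial time if and only if two simpler problems do. One is planning in POMDPs with no randomness. The other is agnostic supervised learning of the concepts "this is a path that $\pi$ would follow." The learner may return arbitrary hypotheses, the reduction is polynomial in the horizon, and nothing is assumed about dynamics or value functions. Up to a factor exponential in the horizon, learning alone is equivalent to planning, even for stochastic strategies and even when the only data are random trajectories. At polynomial cost the simulator is essential: if discrete logarithms are hard, some class has a polynomial-time planner with a simulator and needs only polynomially many ordinary episodes, yet has no polynomial-time planner that uses episodes alone.

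## 1 Introduction

When a partially observable Markov decision process (POMDP) is too large to write down, we can still fix a class $\Pi$ of simple strategies, simulate the process, and try to do as well as the best member of the class. Kearns, Mansour and Ng [13] showed that, as far as data are concerned, this problem resembles supervised learning. Their *trajectory trees* play the part of labeled examples. Each tree has size exponential in the horizon, but the number of trees needed is governed by the VC dimension of $\Pi$ and not by the size of the POMDP. Later work has refined such bounds under several kinds of access to the environment [10, 16, 18].

The analogy has not extended to computation. The guarantee in [13] is for the member of $\Pi$ with the highest average return on the trees, and when that member cannot be found, the authors turn to local search. Efficient supervised learners are often *improper*: they compete with a class by fitting something else, such as a polynomial or a weighted vote. Known ways of using learners for planning train one decision at a time [1, 2, 17], or take boosting or gradient steps [4, 21]. These match the best strategy in $\Pi$ only under further conditions on how well $\Pi$ suits the environment.

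We ask for which classes $\Pi$ a polynomial-time planner can compete with $\Pi$ in *every* POMDP. Two obstacles are evident. The first is *search*: even a world with no randomness can hide its reward at the end of one long action sequence. The second is *generalization*: even a world whose observations ignore the agent can pose a hard classification problem. One might expect a third obstacle when the two are combined, since an early action then changes both what will be seen and what is worth predicting.

Our main result, Theorem 3.4, is that for deterministic strategies and a simulator there is no third obstacle. Such a class has an efficient planner exactly when it has one for deterministic POMDPs and its *path class* is efficiently agnostically learnable. The path class has one concept for each $\pi\in\Pi$, which accepts the observation-action sequences that agree with $\pi$. Both conditions are demanding, and both are necessary.

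To see the difficulty, suppose we label simulated paths by how well they turned out and give them to an improper learner. Its hypothesis sees a whole path at once. It may accept a gamble exactly when the gamble later pays off, or accept both actions at the same history. Such a hypothesis can score better than every member of $\Pi$ while describing no behavior at all. We cannot expect to repair it with an estimated value function, because the value functions of an arbitrary POMDP need not be learnable.

The *priced tree* method instead charges the learner for cheating. Each history has a price, which rises when a hypothesis sends more probability out of that history than it brought in. A history contains its own past, so this imbalance can be computed exactly from three evaluations of the hypothesis, even at a history never seen before. The prices can therefore be updated at all histories at once, and they compete with every value function without our learning one.

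The ingredients have precedents. The balance equations are the sequence form of game theory [15], and charging for foresight is the idea behind information relaxations [3]. The price update is online gradient ascent [23]. A similar Lagrangian is used in offline reinforcement learning, together with a class assumed to contain the right value function [22]. Exploring only the part of a sampled world that $\Pi$ can reach appears in [10, 13].

The closest result in spirit is due to Rohatgi and Foster [20]. Building on [9], they identify regression problems that are necessary and sufficient for exploring Block MDPs, and show that resets permit a weaker regression oracle. Their environments have few latent states, decodable by a known class. Ours are arbitrary, and all our conditions concern $\Pi$.

Section 4 derives consequences for particular classes. Section 5 shows what survives without a simulator and, under a cryptographic assumption, what does not.

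## 2 Preliminaries

A **POMDP** $M$ has a set of hidden states, a distribution over start states, transition and observation distributions, and a reward function. Throughout, the actions are $0$ and $1$, observations are $n$-bit strings, and a run lasts $H$ steps. Rewards are nonnegative and sum to at most $1$ on every run.¹ The POMDP is **deterministic** if its start state, transitions and observations involve no randomness. A **generative model**, or simulator, returns on request a fresh start state and its observation. Given any state and action, it returns the reward, a sampled next state, and that state's observation.

A **history** is a sequence $h=(o_1,a_1,\dots,a_{t-1},o_t)$ with $t\le H$. A **path** $z=(h,a)$ is a history followed by an action. We write $h^-$ for $h$ with its last observation removed; this is empty when $t=1$. A **strategy** $\pi$ assigns action probabilities $\pi(a|h)$ to histories. Its expected total reward is $V^\pi$, and $opt(M,\Pi)=\sup_{\pi\in\Pi}V^\pi$.

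For a path $z$ with successive histories $h_1,\dots,h_t$ and actions $a_1,\dots,a_t$, let
$$p_\pi(z)=\prod_{s=1}^t\pi(a_s|h_s).$$
The **path class** of $\Pi$ is $\mathcal P(\Pi)=\{p_\pi:\pi\in\Pi\}$. It does not involve the POMDP. When the strategies are deterministic, it is a class of Boolean functions.

A **planner** for $\Pi$ receives $\epsilon$, $\delta$ and a generative model for any $M$. With probability at least $1-\delta$, it outputs a strategy $\sigma$, not necessarily in $\Pi$, with $V^\sigma\ge opt(M,\Pi)-\epsilon$.

An **agnostic learner** for a class $\mathcal F$ of $[0,1]$-valued functions receives $\alpha$, $\delta$ and independent examples $(z,y)$ from any distribution with $y\in[-1,1]$. With probability at least $1-\delta$, it outputs a $[0,1]$-valued function $g$, not necessarily in $\mathcal F$, with
$$\mathbf E[y\,g(z)]\ \ge\ \sup_{f\in\mathcal F}\mathbf E[y\,f(z)]-\alpha. \tag{1}$$
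For Boolean classes this is the usual notion [14]. Labels can be rounded at random to $\pm1$ without changing either side of (1). After rounding, $\mathbf E[y\,g(z)]$ equals $\Pr[y=1]$ minus the error of predicting $+1$ with probability $g(z)$.

Classes come in families indexed by $n$ and $H$. A planner or learner is **efficient** if it, and the program it outputs, run in time polynomial in $n$, $H$, the inverse accuracy and $\log(1/\delta)$. A planner may also spend time polynomial in the encoding length of the states and rewards it receives.

## 3 The Priced Tree Method

A *trajectory tree* [13] is built by drawing a start state and then calling the generative model once for each action at each node, for $H$ levels. We identify a node with the history $h$ leading to it, and write $r_T(h,a)$ for the reward on its edge $a$.

A *pruned tree* $T$ is a subset of the nodes that contains the root and is closed under taking parents. Both edges of every retained node keep their rewards. For a function $f$ on paths, let
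$$R_T(f)=\sum_{h\in T}\sum_a f(h,a)\,r_T(h,a).$$
Then $R_T(p_\sigma)$ is the expected reward that $\sigma$ collects by walking down $T$ until it falls off. For unpruned trees, $\mathbf E\,R_T(p_\sigma)=V^\sigma$.

Section 3.1 shows how to plan with a learner when the trees are small. Section 3.2 uses search to make them small, and Section 3.3 proves the converse.

### 3.1 The Case of Small Trees

**Theorem 3.1** *Let $\Pi$ be any class of strategies, and suppose we can sample pruned trees $T$ with at most $K$ nodes. There is an algorithm that makes $\lceil 4K/\epsilon\rceil^2$ calls to an agnostic learner for $\mathcal P(\Pi)$, each with accuracy $\epsilon/(8K)$, and with probability at least $1-\delta$ outputs a strategy $\sigma$ with*
$$\mathbf E\,R_T(p_\sigma)\ \ge\ \sup_{\pi\in\Pi}\mathbf E\,R_T(p_\pi)-\epsilon .$$
*It draws one tree per example. The algorithm and $\sigma$ run in time polynomial in $K/\epsilon$ and the costs of drawing a tree, running the learner and evaluating its hypotheses.*

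Give every function $f$ on paths the value $1$ on the empty sequence, and define its *imbalance* at $h$ by
$$\Delta f(h)=f(h,0)+f(h,1)-f(h^-).$$
Every strategy has $\Delta p_\pi=0$. A *price function* $\lambda$ maps histories to $[0,1]$. The return of $f$ after paying for its imbalances is
$$L_T(f,\lambda)=R_T(f)-\sum_{h\in T}\lambda(h)\,\Delta f(h). \tag{2}$$
Collecting the terms that involve each edge gives
$$L_T(f,\lambda)=\lambda(\mathrm{root})+\sum_{h\in T}\sum_a f(h,a)\,d^\lambda_T(h,a), \tag{3}$$
where $d^\lambda_T(h,a)=r_T(h,a)+\lambda(h')-\lambda(h)$. Here $h'$ is the $a$-child of $h$, and $\lambda(h')$ is read as $0$ if $T$ has no such child. For fixed prices, therefore, maximizing $\mathbf E\,L_T$ is a problem of the form (1), with temporal differences as labels.

The algorithm sets $b=\lceil4K/\epsilon\rceil$, $m=b^2$ and $\lambda_1=0$. For $i=1,\dots,m$ it does the following.

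1. Run the learner with accuracy $\epsilon/(8K)$ and failure probability $\delta/m$, obtaining $g_i$. To make an example, draw a fresh tree, pad its list of edges to length $2K$, and choose an entry uniformly. An edge $(h,a)$ gets the label $d^{\lambda_i}_T(h,a)/2$. A padding entry gives an arbitrary path with label $0$.
2. For every history $h$, define $\lambda_{i+1}(h)$ to be $\lambda_i(h)+\Delta g_i(h)/(2b)$, clipped to $[0,1]$.

Finally, it lets $\bar g=\frac1m\sum_i g_i$ and outputs
$$\sigma(a|h)=\frac{\bar g(h,a)}{\bar g(h,0)+\bar g(h,1)},$$
choosing arbitrarily when the denominator is zero.

Step 2 stores no table. When $\lambda_i(h)$ is needed, we evaluate each earlier hypothesis at $(h,0)$, $(h,1)$ and $h^-$, and replay the updates. This gives the stated running time. The output strategy makes no calls to the simulator.

**Proof of Theorem 3.1.** We begin with the learner. By (3), the examples of round $i$ satisfy, for every $f$,
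$$4K\,\mathbf E[y f(z)]=\mathbf E\,L_T(f,\lambda_i)-\mathbf E\,\lambda_i(\mathrm{root}).$$
By (2), $L_T(p_\pi,\lambda_i)=R_T(p_\pi)$. So with probability at least $1-\delta$, for every $i$ and every $\pi\in\Pi$,
$$\mathbf E\,L_T(g_i,\lambda_i)\ \ge\ \mathbf E\,R_T(p_\pi)-\epsilon/2. \tag{4}$$

Next we compare the prices with an arbitrary alternative. Fix any history $h$ and any $v\in[0,1]$. Clipping does not increase the distance to $v$, and $|\Delta g_i(h)|\le2$, so
$$(\lambda_{i+1}(h)-v)^2\le(\lambda_i(h)-v)^2+\frac{(\lambda_i(h)-v)\,\Delta g_i(h)}{b}+\frac1{b^2}.$$
Summing over the $m=b^2$ rounds gives
$$\frac1m\sum_{i=1}^m(v-\lambda_i(h))\,\Delta g_i(h)\ \le\ \frac2b. \tag{5}$$
This holds for all $h$ and $v$ simultaneously, whatever the learner returned.

Now fix any pruned tree $T$ with at most $K$ nodes. Let $v_T(h)\in[0,1]$ be the expected reward that $\sigma$ collects in $T$ starting from node $h$. By definition, $\sum_a\sigma(a|h)\,d^{v_T}_T(h,a)=0$ at every node. Since $\bar g(h,\cdot)$ is a multiple of $\sigma(\cdot|h)$, every inner sum in (3) vanishes for $f=\bar g$ and $\lambda=v_T$. Hence
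$$R_T(p_\sigma)=v_T(\mathrm{root})=L_T(\bar g,v_T)=\frac1m\sum_i L_T(g_i,v_T).$$
Apply (5) at each node, with $v=v_T(h)$. By (2),
$$R_T(p_\sigma)\ \ge\ \frac1m\sum_iL_T(g_i,\lambda_i)-\frac{2K}b .$$
Taking the expectation over a fresh $T$, and using (4) and $2K/b\le\epsilon/2$, completes the proof. ∎

The function $v_T$ depends on the whole tree and may be arbitrarily complicated. It appears only in the analysis, which is why we need no assumption about value functions.

### 3.2 The Case of Long Horizons

Unpruned trees have $2^H-1$ nodes. We now show that any planner for deterministic POMDPs can be used to prune them. A planner that sees no reward must keep looking wherever some strategy in $\Pi$ might find one, and we record where it looks.

An *observation tree* $\omega$ assigns an observation to each action string of length less than $H$. A deterministic strategy $\pi$, run against $\omega$, plays a string $u_\pi(\omega)\in\{0,1\}^H$.

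**Lemma 3.2** *Let $\Pi$ be a class of deterministic strategies. Suppose a planner for $\Pi$ succeeds on deterministic POMDPs with $\epsilon=\delta=1/2$, using at most $q$ calls. Given query access to any $\omega$, one run of this planner and of its output yields a set $U$ of at most $q+1$ strings such that $\Pr[u_\pi(\omega)\in U]\ge1/4$ for each $\pi\in\Pi$.*

**Proof.** Let $M_0$ be the deterministic POMDP whose states are action strings, whose observations are given by $\omega$, and whose rewards are zero. Run the planner on $M_0$, and then run its output once. Let $U$ contain the string played in this last run, and every string of length $H$ whose final transition the planner queried.

Fix $\pi$ and put $u=u_\pi(\omega)$. Let $M_u$ be $M_0$ with reward $1$ on the final transition of $u$. Since $opt(M_u,\Pi)=1$, the same experiment on $M_u$ ends by playing $u$ with probability at least $1/4$.

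Run the two experiments with the same random bits. If $u\notin U$, the planner never queries the one transition on which the POMDPs differ. It then outputs the same strategy in both experiments, and neither final run plays $u$. Thus $\Pr[u\notin U]\le3/4$. ∎

Now let $M$ be arbitrary, and let $\omega$ consist of the observations of a random trajectory tree of $M$. We build this tree lazily, so each query to $\omega$ costs $O(H)$ simulator calls. Apply the lemma independently $\lceil4\ln(2/\epsilon)\rceil$ times to the same $\omega$, and keep the nodes along all the resulting strings. The pruned tree $T$ has at most
$$K=H(q+1)\lceil4\ln(2/\epsilon)\rceil \tag{6}$$
nodes.

Pruning only removes nonnegative rewards. Moreover, each fixed $\pi\in\Pi$ has its whole path retained with probability at least $1-(3/4)^{4\ln(2/\epsilon)}\ge1-\epsilon/2$. Therefore
$$\mathbf E\,R_T(p_\sigma)\le V^\sigma\ \text{ for every }\sigma,\qquad \mathbf E\,R_T(p_\pi)\ge V^\pi-\epsilon/2\ \text{ for every }\pi\in\Pi. \tag{7}$$
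By (7), Theorem 3.1 with accuracy $\epsilon/2$ returns a strategy with $V^\sigma\ge opt(M,\Pi)-\epsilon$.

### 3.3 The Equivalence

It remains to show that the learner is necessary.

**Lemma 3.3** *For any class $\Pi$, an efficient planner yields an efficient agnostic learner for $\mathcal P(\Pi)$.*

**Proof.** Given a distribution of examples, define a POMDP that replays them. Its hidden start state is an example $(z,y)$, with $z=(o_1,a_1,\dots,o_t,a_t)$. It shows $o_1,\dots,o_t$ and then blanks, whatever the agent does. At the last step it pays $(1+y)/2$ if the agent's first $t$ actions were $a_1,\dots,a_t$, and $1/2$ otherwise. Every strategy has
$$V^\sigma=\tfrac12+\tfrac12\,\mathbf E[y\,p_\sigma(z)].$$
A state consists of the example, the time, and a bit recording agreement so far. We can thus implement the generative model: a request for a start state consumes one example, and every other call is answered from the state itself.

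Planning with $\epsilon=\alpha/4$ and failure probability $\delta/2$ gives a $\sigma$ for which $p_\sigma$ satisfies (1) with error $\alpha/2$. To obtain a hypothesis we can evaluate exactly, draw $O(\alpha^{-2}\log(2/\delta))$ random seeds for the program $\sigma$. Let $g(z)$ be the fraction of seeds with which it reproduces the actions of $z$. By Hoeffding's inequality over the seeds, $\mathbf E[y\,g(z)]\ge\mathbf E[y\,p_\sigma(z)]-\alpha/2$ except with probability $\delta/2$. ∎

A planner for all POMDPs is in particular a planner for deterministic ones. Together with Lemma 3.3 and the construction of Section 3.2, this proves our main result.

**Theorem 3.4** *A class $\Pi$ of deterministic two-action strategies has an efficient planner for all POMDPs, given a generative model, if and only if both of the following hold:*

1. *(Search) $\Pi$ has an efficient planner for deterministic POMDPs.*
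2. *(Learning) $\mathcal P(\Pi)$ has an efficient agnostic learner.*

*If the planner in (1) makes $q$ calls when $\epsilon=\delta=1/2$, the general planner makes $O(K^2/\epsilon^2)$ calls to the learner at accuracy $\epsilon/(16K)$, with $K$ as in (6).*

Neither condition can be omitted.² For $H=1$, search is trivial and learning is ordinary agnostic classification. The class of all fixed action sequences needs exponentially many calls for search, by Lemma 3.2. Yet its path class is easy to learn: choose the best branch in the prefix tree of the sampled action strings.

Our planner never inspects a hidden state, and calls the simulator only on states it has already received. So for deterministic classes, the fully observable, random-access simulator of [13] permits efficient planning exactly when the ability to save and restore a run does.

## 4 Algorithms for Particular Strategy Classes

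For many classes it is easy to decide whether *some* member agrees with one given path. For linear threshold strategies, this is a linear program. In such cases, supervised learning accounts for any gap between the data and the time needed to plan.

**Corollary 4.1** *Let $\Pi$ be a deterministic class for which we can decide in polynomial time whether a given path agrees with some member. Then $\Pi$ has an efficient planner if and only if $\mathcal P(\Pi)$ is efficiently agnostically learnable and some planner, of unrestricted running time, makes polynomially many simulator calls.*

**Proof.** Necessity follows from Lemma 3.3. Conversely, suppose a planner makes $q$ calls. Summing the probabilities in Lemma 3.2 shows that $\Pi$ plays at most $4(q+1)$ distinct strings in any observation tree. In a deterministic POMDP, depth-first search with the agreement test lists them all, and we output the best. Now apply Theorem 3.4. ∎

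The reduction also transfers superpolynomial bounds. Here is one for a class on which exhaustive search would take time exponential in the size of a strategy.

**Corollary 4.2** *Let $\Pi$ consist of the decision trees with at most $s$ leaves, applied to the current observation. For constant $\delta$, planning in any POMDP takes time $\exp\big(\sqrt n\cdot\mathrm{poly}(H,\log(ns/\epsilon))\big)$, counting simulator calls at unit cost.*

**Proof.** We use two known facts. A conjunction on $n$ bits is uniformly within $\eta$ of a polynomial of degree $O(\sqrt n\log(1/\eta))$ [19, 11]. A Boolean class on $N$ bits whose members are uniformly within $\alpha/2$ of polynomials of degree $D$ is agnostically learnable in time $\mathrm{poly}(N^D,1/\alpha,\log(1/\delta))$ [11].

A decision tree is a sum of at most $s$ conjunctions, and $p_\pi$ is a product of at most $H$ tests that the tree outputs a given action. Take $\eta=\alpha/(8sH)$, and encode the length of the path by indicator bits. This approximates $p_\pi$ to within $(1+s\eta)^H-1\le\alpha/2$, with degree $O(H\sqrt n\log(1/\eta))$. Apply Theorem 3.1 to unpruned trees, with $K=2^H$. ∎

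It is natural to ask whether a learner for $\Pi$ itself, viewed as a class of Boolean functions on histories, could replace the learner for $\mathcal P(\Pi)$. At a fixed horizon it can, if it works by *statistical queries* [12]. Such a learner sees its data only by requesting expectations of efficiently computable functions $\phi(h,y)\in[-1,1]$, with $y=\pm1$. Each answer is accurate to an inverse-polynomial tolerance $\tau$. The proof adapts a duality argument of Gollakota, Karmalkar and Klivans [8].

**Theorem 4.3** *Fix $H$, and let $\Pi$ be a class of deterministic strategies. If a deterministic polynomial-time statistical query algorithm agnostically learns $\Pi$ under every distribution, then $\Pi$ has an efficient planner.*

**Proof.** Given $\beta>0$ and unlabeled samples of a random history $h$, we first construct a list of polynomially many $[-1,1]$-valued functions. With high probability it has the following property, for an inverse-polynomial $\beta'\le\beta$:

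(∗) Let $Y\in[-1,1]$ be any random variable jointly distributed with $h$. If $|\mathbf E[Y\pi(h)]|\ge\beta$ for some $\pi\in\Pi$, then $|\mathbf E[Yg(h)]|\ge\beta'$ for some listed $g$.

Run the learner with accuracy $\beta/2$. Write each query as $\phi_0(h)+y\phi_1(h)$, and answer with an estimate of $\mathbf E\,\phi_0$ accurate to $\tau/2$. List every $\phi_1$ and the final hypothesis.

To check (∗), change the sign of $Y$ if necessary and round it to $\pm1$. Either some $|\mathbf E[Y\phi_1]|$ exceeds $\tau/2$, or all our answers were valid for the labels $Y$. In the latter case the final hypothesis has correlation at least $\beta/2$. So (∗) holds with $\beta'=\min(\tau,\beta)/2$.

Now fix a distribution on paths, and write
$$p_\pi(z)=\prod_{t=1}^H\big(c_t+c_t'\,\pi(h_t)\big).$$
Here $(c_t,c'_t)=(1-a_t,\,2a_t-1)$ along the path. Beyond its end, $(c_t,c_t')=(1,0)$ and $h_t=h_1$.

Suppose $|\mathbf E[Yp_\pi]|\ge\beta$. One of the two terms of the first factor contributes at least $\beta/2$. Apply (∗) at level $\beta/2$, absorbing the other factors into $Y$. It lets us replace the first factor by $c_1$, or by $c'_1g(h_1)$ for a listed $g$, and retain inverse-polynomial correlation. Repeat for each factor. The lists depend on neither $Y$ nor $\pi$. Since $H$ is fixed, we obtain a polynomial-size list $\mathcal G$ of functions on paths and an inverse-polynomial $\beta^*$ such that
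$$\mathbf E[Yp_\pi]\ \le\ \beta+\max_{g\in\mathcal G}|\mathbf E[Yg]|/\beta^*\qquad\text{for all }Y\text{ and }\pi.$$

Let $\mathcal Q$ be the set of linear combinations of $\mathcal G$ whose coefficients have $\ell_1$ norm at most $1/\beta^*$. The last display says that $\max_Y\min_{f\in\mathcal Q}\mathbf E[Y(p_\pi-f)]\le\beta$. By the minimax theorem, some $f\in\mathcal Q$ has $\mathbf E|p_\pi-f|\le\beta$.

Finally, write the labels as $0$ or $1$, and minimize empirical absolute error over $\mathcal Q$ by linear programming. Polynomially many examples make the result optimal in $\mathcal Q$ to within $\beta$. Clipping it to $[0,1]$ gives (1) with $\alpha=2\beta$. Theorem 3.1, with unpruned trees, now gives the planner. ∎

The degree of this polynomial grows with $H$. Some growth is unavoidable under the *local generator assumption* used by Daniely and Vardi [6]. It states that for every constant $c$ there are a constant $H$ and a predicate $P$ on $H$ bits with the following property. For uniform $x\in\{0,1\}^n$, no polynomial-time test distinguishes $n^c$ pairs $(I,P(x_I))$ from pairs with independent uniform labels, with advantage above $1/3$. Each $I$ is an independent random tuple of $H$ distinct indices.

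**Proposition 4.4** *Let $\Pi$ consist of the lookup tables $\pi_x$, where $\pi_x$ plays $x_i$ on observing the index $i\in\{1,\dots,n\}$. Under the local generator assumption, no planner for $\Pi$ is efficient over all horizons $H\le\log_2 n$.*

**Proof.** For $\epsilon=\delta=1/10$ and large $n$, an efficient planner makes at most $n^{c-1}$ calls, with $c$ independent of $H$. Take $H$ and $P$ for this $c$. Consider the POMDP that starts from a pair $(I,y)$, shows the indices of $I$ in turn, and pays $1$ if $P(a_1,\dots,a_H)=y$.

Run the planner, using a new pair for each start state, and test its output on 1000 unused pairs. If the labels come from $x$, then $\pi_x$ has value $1$, so the output has value at least $0.9$ with probability at least $0.9$. If the labels are random, the test rewards are fair coins. Comparing the average reward with $0.7$ distinguishes the two cases. ∎

Search is efficient at these horizons, and tables can be learned with $n$ statistical queries. So under the same assumption, Theorem 3.4 would be false with $\Pi$ in place of $\mathcal P(\Pi)$.

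## 5 Planning without a Simulator

An **episodic** planner can only run the POMDP from the start, one episode after another, seeing observations and rewards. Kearns, Mansour and Ng found that episodes with uniformly random actions give essentially the same sample bounds as trajectory trees. We first extend this finding to computation. The next theorem also covers stochastic classes that stay close to a known base strategy, at a cost polynomial in the horizon.

**Theorem 5.1** *Let $\mu$ be a strategy with efficiently computable action probabilities, and let $\Pi$ be any class with $p_\pi\le Cp_\mu$ for all $\pi\in\Pi$. Suppose we have an agnostic learner for the functions $w_\pi=p_\pi/(Cp_\mu)$, where $0/0=0$. Then episodes of $\mu$ suffice to find, with probability at least $1-\delta$, a strategy with $V^\sigma\ge opt(M,\Pi)-\epsilon$. The algorithm makes $\lceil4CH/\epsilon\rceil^2$ learner calls at accuracy $\epsilon/(4CH)$, with polynomial overhead.*

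**Proof.** Give every $f$ the value $1/C$ on the empty sequence, and redefine
$$\Delta f(h)=\sum_a\mu(a|h)f(h,a)-f(h^-).$$
Then $\Delta w_\pi=0$ on all histories that $\mu$ can reach. Let $z_t=(h_t,a_t)$, let $r_t$ be the reward at step $t$, and set $\lambda(h_{H+1})=0$. The analogues of (2) and (3) are
$$\begin{aligned}L(f,\lambda)&=\mathbf E_\mu\sum_t\big[f(z_t)r_t-\lambda(h_t)\Delta f(h_t)\big]\\&=\frac{\mathbf E\,\lambda(h_1)}C+\mathbf E_\mu\sum_tf(z_t)\big[r_t+\lambda(h_{t+1})-\lambda(h_t)\big].\end{aligned}$$

Run the algorithm of Section 3.1 with $b=\lceil4CH/\epsilon\rceil$ and the stated accuracy. An example is now $z_t$ for a uniform step $t$ of a fresh episode, labeled by half the last bracket. The first line gives $L(w_\pi,\lambda)=V^\pi/C$. By the second line, the learner therefore ensures
$$L(g_i,\lambda_i)\ge \frac{V^\pi}{C}-\frac{\epsilon}{2C}\qquad\text{for all }\pi\in\Pi.$$

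Output $\sigma(a|h)\propto\mu(a|h)\bar g(h,a)$, using $\mu$ when both weights vanish. Let $v(h)\in[0,1]$ be the expected remaining reward of $\sigma$ from $h$. This is well defined because the law of the hidden state given $h$ does not depend on the strategy that produced $h$. For $f=\bar g$ and $\lambda=v$, each term of the last sum has mean zero given $h_t$. Hence, by (5),
$$\frac{V^\sigma}C=L(\bar g,v)\ \ge\ \frac1m\sum_iL(g_i,\lambda_i)-\frac{2H}b\ \ge\ \frac{V^\pi-\epsilon}C. \qquad ∎$$

For uniform $\mu$ and $C=2^H$, we have $w_\pi(z)=2^{t-H}p_\pi(z)$ on paths of length $t$. A learner for $\mathcal P(\Pi)$ handles these functions if we multiply both its labels and its hypothesis by $2^{t-H}$. Lemma 3.3 then gives the following.

**Corollary 5.2** *Let $\Pi$ be any class, deterministic or stochastic. An efficient planner with a simulator, or an efficient agnostic learner for $\mathcal P(\Pi)$, yields a planner that uses only uniformly random episodes and runs in time $2^{O(H)}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. For $H=O(\log n)$, either all three tasks can be done efficiently or none can.*

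At long horizons the two kinds of access differ. The reason is familiar from zero-knowledge proofs [7]: a party that reveals nothing in a single conversation may give up its secret when it can be rewound. We use the protocol of Chaum, Evertse and van de Graaf [5], with the agent's actions as the challenges.

Let $G$ generate a group of prime order $\ell$, and let $H$ be the bit length of $\ell$. Assume that elements have unique encodings of length $\mathrm{poly}(H)$, and that membership tests and multiplication take time $\mathrm{poly}(H)$. All algorithms are given the group.

**Theorem 5.3** *There is a class $\Pi$ of efficiently computable deterministic strategies with horizon $H$ such that:*

*(a) $\Pi$ has an efficient planner with a generative model.*

*(b) $\Pi$ has an episodic planner, of unrestricted running time, that uses $O((H+\log(1/\delta))/\epsilon^2)$ episodes.*

*(c) Suppose an episodic planner for $\epsilon=\delta=1/2$ and its output both run in time $S$. Then discrete logarithms in the group can be found, with probability at least $1/4$, in expected time $\mathrm{poly}(S,H)$.*

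**Proof.** Read the first observation as a pair of group elements $(X,B_1)$. Read observation $t+1$ as a pair $(e_t,B_{t+1})$, with $e_t$ a residue modulo $\ell$. Call a history $h_t$ *valid* if it has this form and
$$G^{e_s}=B_sX^{a_s}\qquad\text{for all }s<t.$$
For a group element $X$ and a string $k\in\{0,1\}^H$, let $\pi_{X,k}$ play $k_t$ at valid histories $h_t$ that begin with $X$, and play $0$ at all other histories. Identifying integers with their binary expansions, put
$$\Pi=\{\pi_{G^k,k}:0\le k<\ell\}.$$
Once $X$ has been seen, every member of $\Pi$ other than $\pi_{X,\log X}$ plays only zeros.

*(a)* We check the two conditions of Theorem 3.4.

For search, list the all-zero string and, if the root is valid, walk down from it. At each visited node, reached by actions $u$, list the two strings $ua0\cdots0$ for $a=0,1$, and examine the node's children. If exactly one is valid, move to it. If none is valid, stop. If both are valid, their responses $e$ and $e'$ satisfy $G^{e'-e}=X$. We then know $\log X$, so we list the string played by $\pi_{X,\log X}$ and stop.

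If this last case never occurs, we have visited every valid history. Every member of $\Pi$ plays zeros after leaving these histories, so its string has again been listed. We output the best of the $O(H)$ listed strings.

For learning, maximize empirical correlation over the larger class of all $\pi_{X,k}$. It has at most $4^H$ members, so polynomially many examples suffice. We need only try the all-zero strategy and those $X$ that occur in the sample. For fixed $X$, the predictions on the sample depend only on which prefixes of sampled action strings are also prefixes of $k$. Every such pattern is attained by some $k=ua0\cdots0$, where $u$ is a sampled prefix of length less than $H$ and $a$ is a bit. There are polynomially many candidates.

*(b)* In each episode, flip a fair coin to choose between playing zeros and playing $\pi_{X,\log X}$. If the first observation is invalid, both options play zeros. For each $\pi\in\Pi$, the first observation determines an option that $\pi$ follows throughout. Twice the return, times the indicator that the coin chose that option, is an unbiased estimate of $V^\pi$. Hoeffding's inequality and a union bound over $\Pi$ give the claim.

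*(c)* Consider the POMDP $M_k$ that shows $X=G^k$, sets $B_t=G^{\rho_t}$ for fresh uniform $\rho_t$, and responds with $e_t=\rho_t+a_tk \bmod \ell$. It pays $1$ at the end exactly when the actions spell $k$. Thus $opt(M_k,\Pi)=1$. Running the planner and then its output produces $k$ with probability at least $1/4$.

We can reproduce this experiment knowing only $X$. Before each observation, save the agent's configuration, guess its next action $a'$ uniformly, draw $e_t$ uniformly, and set $B_t=G^{e_t}X^{-a'}$. If the agent plays $a'$, then $e_t$ is the correct response. Otherwise restore the configuration and try again.

The element $B_t$ is uniform and independent of $a'$. So each attempt succeeds with probability $1/2$, and the successful attempt has exactly the distribution it has in $M_k$. To compute the final reward, check whether the actions spell an integer $k'<\ell$ with $G^{k'}=X$. The simulation is exact and takes expected time $\mathrm{poly}(S,H)$. ∎

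If discrete logarithms cannot be found in expected polynomial time, this class has no efficient episodic planner, and Theorem 3.4 fails without a simulator. If they require time $2^{\Omega(H)}$, as is conjectured for suitable elliptic curves, then the exponential factor in Corollary 5.2 is necessary.

## Footnotes

¹ Discounted problems take this form after truncating at the $\epsilon$-horizon time and then shifting and scaling the rewards. If strategies are meant to see rewards, the rewards can be copied into the observations.

² Nor can the restriction to deterministic strategies be dropped, if pseudorandom functions exist. Let each strategy play $n$ fair coins and then apply one of $2^n$ pseudorandom functions to the last observation. Random sampling solves the search problem. The path functions differ by at most $2^{-n}$, so they are learnable: trivially when $\alpha\ge2^{-n}$, and exhaustively otherwise. A planner for all POMDPs would nevertheless predict the pseudorandom function.

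## References

[1] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. In *NIPS*, 2003.

[2] D. Blatt and A. O. Hero. From weighted classification to policy search. In *NIPS*, 2005.

[3] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58, 2010.

[4] N. Brukhim, E. Hazan, and K. Singh. A boosting approach to reinforcement learning. In *NeurIPS*, 2022.

[5] D. Chaum, J.-H. Evertse, and J. van de Graaf. An improved protocol for demonstrating possession of discrete logarithms and some generalizations. In *EUROCRYPT*, 1987.

[6] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

[7] S. Goldwasser, S. Micali, and C. Rackoff. The knowledge complexity of interactive proof systems. *SIAM Journal on Computing*, 18, 1989.

[8] A. Gollakota, S. Karmalkar, and A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.

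[9] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

[10] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

[11] A. T. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

[12] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

[13] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.

[14] M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

[15] D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 14, 1996.

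[16] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[17] J. Langford and B. Zadrozny. Relating reinforcement learning performance to classification performance. In *ICML*, 2005.

[18] G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

[19] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[20] D. Rohatgi and D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

[21] U. Sherman, T. Koren, and Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406, 2025.

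[22] W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. In *COLT*, 2022.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
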